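# Multi-Domain Causal Representation Learning with ReLU Networks via Marginal Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to learn stable latents from unlabeled multi-domain data is to require that the learned features have the same distribution in every domain. Ahuja, Mansouri and Wang proved that this works for full-rank polynomial mixing, where reconstruction already determines the latents up to an affine map. We prove that it works for ReLU networks of arbitrary size. The noise is a Gaussian mixture, the causal graph may vary across samples, and interventions shift the noise of a set $\mathcal U$ of latents. Under an explicit condition on the shifts, every ReLU feature with an invariant marginal depends only on the stable latents. No decoder, injectivity or genericity is needed. The condition can be met with $|\mathcal U|+2$ domains, which is optimal. We also characterize the single-node Gaussian interventions that guarantee identification in every dimension: each unstable noise variable must be seen with three different means at one variance. In particular, every finite set of variance interventions fails once there are enough stable latents. The key tool is a classification theorem: two ReLU networks have the same output distribution on Gaussian input exactly when their epigraphs are scissors congruent under orthogonal maps of the input.

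## 1 Introduction

Multi-domain datasets often contain some factors whose distribution is stable and others whose distribution changes. Ahuja et al. (2023) proposed to separate them with an invariance principle: train an encoder, and require some of its outputs to have the same distribution in all domains. The principle needs no labels, no model of the latent density and no knowledge of the intervention targets.

Its justification is much narrower than its use. The block identification theorems of Ahuja et al. assume a polynomial mixing map with a full-rank coefficient matrix, and a decoder of the same degree. Reconstruction then makes the encoder affine in the latents, so invariance only has to be understood for linear features. For general mixing they exclude a prescribed parametric family of bad encoders, using a number of domains exponential in its number of parameters. Their image experiments, however, use deep ReLU encoders. Can such a network make a feature invariant while still using the unstable latents? Counting parameters does not settle this, since the network can be arbitrarily large and can be chosen after seeing the domains.

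**Contributions.** We answer this question for Gaussian noise, and the answer depends on the type of intervention.

- We determine all linear relations among the output distributions of scalar ReLU networks on Gaussian input (Theorem 1).
- We deduce that marginal invariance alone separates the stable latents under shift interventions. This holds for ReLU mechanisms, mixing maps and encoders of any size, without a fixed DAG (Theorem 2). The least possible number of domains is $|\mathcal U|+2$.
- We give a necessary and sufficient condition for single-node Gaussian interventions to work in every dimension (Theorem 3). It shows that pure shifts are indispensable.

## 2 Related Works

The closest work is Ahuja et al. (2023), from which we take the problem and the invariance constraint. Their single-node theorem allows non-Gaussian noise, so it is not contained in ours. Invariant linear features were studied earlier by von Bünau et al. (2009) and Chen et al. (2022).

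For nonlinear mixing, Kong et al. (2022), Shrestha and Fu (2025) and Timilsina et al. (2026) assume *domain variability*: every non-null event that is not determined by the stable latents has different probabilities in some two domains. Yao et al. (2025) similarly assume that any dependence on unstable latents breaks invariance. We prove a statement of this kind from a condition on the interventions. Some restriction on the features is unavoidable. By Lyapunov's convexity theorem, finitely many atomless laws of the unstable latents always share an event of probability $1/2$.

Kivva et al. (2022) identify Gaussian mixture latents up to an affine map under piecewise affine mixing and an injectivity condition; see also Wu (2026). Buchholz et al. (2023) treat linear Gaussian causal models under general mixing. In these works the learner matches the whole data distribution with a correctly specified latent model. Here the learner only compares the laws of one scalar across domains. That scalar is a many-to-one function of the noise, so contributions from different linear regions overlap and can compensate for each other.

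Identically distributed statistics of Gaussian samples are a classical subject (Kagan et al., 1973). Theorem 1 gives an answer of the type familiar from Hilbert's third problem (Sah, 1979), and we know of no earlier version of it. Its proof uses the relations among Heaviside functions of Varchenko and Gelfand (1987) and the cone flipping of Lawrence (1991). Lemma 3 adapts the positive multipliers of Pólya (1928).

**Table 1.** Comparison with related works.

| Input data | Assm. on $g$ | Learner enforces | Identification |
|---|---|---|---|
| One domain, Gaussian mixture | Injective ReLU | Full data law | Affine (Kivva et al.) |
| Domain variability assumed | Diffeomorphism | Invertibility, invariance, independence | Block (Shrestha and Fu) |
| $O(d^2\log d)$ variance interventions | Full-rank polynomial | Reconstruction, marginal invariance | Block affine (Ahuja et al.) |
| $\lvert\mathcal U\rvert+2$ shifted domains, varying DAG | Any ReLU | Marginal invariance | Function of $z_{\mathcal S}$ (Theorem 2) |
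| Same | Injective ReLU | Reconstruction, marginal invariance | Block (Corollary 2) |

## 3 Multi-Domain Causal Representation Learning with ReLU Networks

**Problem statement.** We observe $x=g(z)\in\mathbb R^n$ in domains $j\in[k]$. The latent vector $z=[z_{\mathcal S},z_{\mathcal U}]\in\mathbb R^d$ has a stable block and an unstable block, both non-empty. An encoder $f$ returns $\hat z=f(x)$.

A *ReLU map* is a continuous map that is affine on each cell of a finite partition of its domain into full-dimensional convex polyhedra. These are exactly the maps computed by finite ReLU networks (Arora et al., 2018). The class is closed under composition and includes leaky ReLU units, max-pooling and residual connections. We never bound the number of cells.

**Constraint 1** (Marginal invariance). The encoder $f$ is a ReLU map. For each $i$ in a set $\hat{\mathcal S}$, the law of $\hat z_i$ is the same in all domains.

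### 3.1 Equally Distributed ReLU Networks

For polynomial mixing, the analysis begins with affine identification. We need a replacement that applies to a single scalar feature.

Let $\xi$ be standard Gaussian in $\mathbb R^N$. For an affine function $\ell$ on $\mathbb R^N$, possibly constant, put $H_\ell(y,t)=\mathbf 1\{t>\ell(y)\}$. Let $\mathcal A_N$ be the algebra of real polynomials in the functions $H_\ell$. We identify functions that agree almost everywhere. Define

$$IF(t)=\mathbb E\,F(\xi,t),\qquad F^O(y,t)=F(Oy,t),\qquad \mathcal N_N=\operatorname{span}\{F-F^O: F\in\mathcal A_N,\ O\text{ orthogonal}\}.$$

If $\varphi$ is a scalar ReLU map, then $\mathbf 1\{t>\varphi(y)\}\in\mathcal A_N$. Indeed, by continuity this indicator is constant on each open region cut out by the graphs of the affine pieces of $\varphi$. Applying $I$ to it gives the distribution function of $\varphi(\xi)$.

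**Theorem 1** (Scissors congruence). *For $F\in\mathcal A_N$, we have $IF=0$ almost everywhere if and only if $F\in\mathcal N_N$. In particular, scalar ReLU maps satisfy $\varphi(\xi)\overset d=\psi(\xi)$ if and only if $\mathbf 1\{t>\varphi\}-\mathbf 1\{t>\psi\}\in\mathcal N_N$.*

All proofs are in the Appendix. Theorem 1 says that every equality in law comes from adding and removing polyhedral pieces and moving them by orthogonal maps. Anything preserved by these operations is therefore determined by the output law.

**Corollary 1.** *Let $\varphi_1,\dots,\varphi_M$ be scalar ReLU maps and let $c_r\in\mathbb R$. If $\sum_r c_r\operatorname{Law}(\varphi_r(\xi))=0$, then*

$$\sum_r c_r\operatorname{Law}\big(\varphi_r(\xi),\ \|\nabla\varphi_r(\xi)\|,\ \varphi_r(\xi)-\xi\cdot\nabla\varphi_r(\xi),\ \|\xi\|\big)=0 .$$

The third coordinate is the intercept of the active affine piece. Shift interventions move these intercepts.

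### 3.2 Shift Interventions

Each sample has an unobserved regime $r\in[M]$, drawn with probability $\pi_r>0$ in every domain. Each regime has its own DAG and mechanisms. In domain $j$ and regime $r$,

$$\varrho\sim N(m_r+\mu^{(j)},\Sigma_r),\qquad z_i\leftarrow q_{r,i}(z_{\mathrm{Pa}_r(i)})+\varrho_i\quad(i\in[d]),\qquad x\leftarrow g(z).\tag{1}$$

The matrices $\Sigma_r$ are positive definite. They need not be diagonal, so confounding is allowed.

**Assumption 1** (ReLU model). The mechanisms $q_{r,i}$ and the mixing map $g$ are ReLU maps. No DAG has an edge from $\mathcal U$ to $\mathcal S$.

**Assumption 2** (Shift variability). The shifts are $\mu^{(j)}=[0,\theta_j]$ with $\theta_j\in\mathbb R^{|\mathcal U|}$, and there are real numbers $\lambda_j$ such that

$$\sum_j\lambda_j=0,\qquad \sum_j\lambda_j\theta_j=0,\qquad \sum_j\lambda_j\theta_j\theta_j^\top\succ0.\tag{2}$$

Condition (2) holds in each of the following cases.

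- One shift lies in the interior of the convex hull of the others. Write $\theta_1=\sum_{j>1}w_j\theta_j$ with positive weights summing to one, and take $\lambda=(-1,w)$. This needs only $|\mathcal U|+2$ domains.
- There is an observational domain, and each of $|\mathcal U|$ linearly independent shifts $v$ is applied at two distinct nonzero strengths. The second divided difference along $v$ contributes $vv^\top$.
- At least $\binom{|\mathcal U|+2}{2}$ shifts are drawn independently from a density. Almost surely the evaluations at these points span all linear functionals on quadratic polynomials.

**Theorem 2** (Multi-node shift interventions). *Suppose the data follow (1) under Assumptions 1 and 2. Every encoder satisfying Constraint 1 has $\hat z_{\hat{\mathcal S}}=\alpha(z_{\mathcal S})$ for all $z\in\mathbb R^d$, for some ReLU map $\alpha$.*

The theorem has no exceptional set of models, and the learner needs no knowledge of the shifts or their targets.

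The proof forms a weighted sum of squared intercepts. Corollary 1 makes this sum equal in all domains. If the feature uses the unstable noise, the sum is close to a convex quadratic function of the shift that is not affine. Condition (2) forbids such a function from being constant across the domains.

**Proposition 1** (Optimal number of domains). *Suppose the data follow (1) under Assumption 1, with shifts supported on $\mathcal U$. Suppose also that $M=1$, that $\varrho_{\mathcal S}$ is independent of $\varrho_{\mathcal U}$, and that $g$ has a ReLU left inverse. If $k\le|\mathcal U|+1$, then some ReLU autoencoder reconstructs exactly and satisfies Constraint 1 with $\hat{\mathcal S}=\mathcal S$, yet $\hat z_{\mathcal S}$ is not a function of $z_{\mathcal S}$.*

**Role of the remaining hypotheses.** Let $u$ be unstable and independent of the stable variables $s$. Each feature below depends on $u$, but its conditional law given $u$ does not. It is therefore invariant under every intervention on $u$.

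- With smooth features, take $s_1\cos u+s_2\sin u$ for standard Gaussian $s$. This is a rotation in the style of Hyvärinen and Pajunen (1999).
- With discontinuous piecewise affine features, take $\operatorname{sign}(u)\,s$ for standard Gaussian $s$.
- With ReLU features and $s$ uniform on $[0,2]$, take $\big|\,|s+\min(|u|,1)-1|-1\big|$.

### 3.3 General Gaussian Interventions

We now let interventions change variances too. Raising the variance of one noise variable exposes every linear feature that uses it, but this fails for ReLU features. Let $s$ be standard Gaussian, fix $c>1$, and put

$$V=\operatorname{median}(u-1,\ s+1,\ cs+1).$$

Let $p(y)=\Phi(y)-\Phi(y/c)$, where $\Phi$ is the standard Gaussian distribution function. For $|t|<1$, changing the law of $u$ from $N(0,1)$ to $N(0,c^2)$ lowers $\mathbb P(V<t)$ by $p(1-t)p(1+t)$. This amount is even in $t$. Hence $\min(|V|,1)$ has the same law in both domains, although it depends on $u$.

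The next result shows exactly how far this phenomenon extends.

**Assumption 3** (Gaussian interventions). There is one regime, with structural equations as in (1). In each domain the noise variables are independent nondegenerate Gaussians, and the law of $\varrho_{\mathcal S}$ does not vary. We write $\mathcal L_i$ for the set of distinct laws that $\varrho_i$ takes across the domains.

**Theorem 3** (Characterization of Gaussian interventions). *Suppose Assumptions 1 and 3 hold.*

1. *Suppose each domain differs from domain 1 in at most one noise variable, and each $\mathcal L_i$, $i\in\mathcal U$, contains three laws of equal variance. Then the conclusion of Theorem 2 holds.*
2. *Suppose some $\mathcal L_i$, $i\in\mathcal U$, contains no such triple. Then there is $m_0=m_0(\mathcal L_i)$ with the following property. Whenever $|\mathcal S|\ge m_0$ and $g$ has a ReLU left inverse, some ReLU autoencoder reconstructs exactly and satisfies Constraint 1 with $\hat{\mathcal S}=\mathcal S$, yet $\hat z_{\mathcal S}$ is not a function of $z_{\mathcal S}$.*

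Part 2 allows multi-node interventions. It covers every design with zero-mean Gaussian noise, the type used in Theorem 3 of Ahuja et al. (2023). It also covers, almost surely, interventions whose means and variances are drawn from a density.

## 4 Learning Invariance-Constrained ReLU Representations

Constraint 1 is equivalent to the vanishing of the penalty

$$\sum_{i\in\hat{\mathcal S}}\sum_{j=2}^k\operatorname{MMD}^2\big(p^{(j)}_{\hat z_i},p^{(1)}_{\hat z_i}\big)\tag{3}$$

with a Gaussian kernel. Theorem 2 therefore applies to end-to-end training, with no preliminary affine identification. Reconstruction is needed only to ensure that no stable information is lost.

**Corollary 2** (Block identification). *In Theorem 2, suppose also that $f$ takes values in $\mathbb R^d$, that $g$ is injective, and that $h\circ f\circ g=g$ for some decoder $h$. Then $|\hat{\mathcal S}|\le|\mathcal S|$. If equality holds, $\alpha$ is a bijection of $\mathbb R^{|\mathcal S|}$.*

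Any ReLU left inverse of $g$ attains equality. When one exists, choosing the largest feasible $\hat{\mathcal S}$, as Ahuja et al. propose, recovers both the stable block and its dimension.

## 5 Conclusions

With Gaussian mixture noise and sufficiently varied shifts, marginal invariance prevents a ReLU network of any size from using the unstable latents. Variance interventions give no such guarantee.

Two questions remain open. First, our results concern exact population distributions, and we give no finite-sample rate. Second, the dimension $m_0$ in Theorem 3 depends on the interventions. We do not know whether some number of variance interventions, growing with the latent dimension, suffices for all ReLU networks.

# Appendix

## A Theorems and Proofs

### A.1 Equally Distributed ReLU Networks

We first recall a standard property of Laplace transforms.

**Lemma 1.** *Let $h$ be integrable and supported in $[\tau_0,\infty)$, and let $L(s)=\int e^{-s\tau}h(\tau)\,d\tau$. If $L(s)=O(e^{-Ks})$ as $s\to+\infty$ for every $K$, then $h=0$ almost everywhere.*

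*Proof.* By translation, assume $\tau_0=0$. For $K>0$, the function $e^{Ks}L(s)$ has exponential type in the right half-plane. It is bounded on the positive real axis, and bounded by $\|h\|_1$ on the imaginary axis. Apply the Phragmén–Lindelöf principle to the two quadrants and then to the half-plane. This gives $|e^{Ks}L(s)|\le\|h\|_1$ for $\operatorname{Re}s\ge0$. Letting $K\to\infty$ gives $L=0$. ∎

**Proof of Theorem 1.** Orthogonal invariance of $\xi$ gives $I=0$ on $\mathcal N_N$. We prove the converse by induction on $N$. For $N=0$ we have $IF=F$. Now let $N\ge1$ and $IF=0$.

*Step 1: independent gradients.* Write $\ell_i(y)=a_i\cdot y+b_i$. Call a monomial $\prod_iH_{\ell_i}$ *simple* if its $a_i$ are linearly independent. The empty monomial is simple.

If a monomial is not simple, choose $c\ne0$ with $\sum_i c_ia_i=0$. Then $\sum_i c_i(t-\ell_i(y))$ is an affine function of $t$ alone. Split the $t$-axis into at most two intervals on which this function does not change sign. On each interval, replace $c$ by $-c$ if necessary so that the function is nonpositive. Almost everywhere over that interval,

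$$\prod_{c_i>0}H_{\ell_i}\prod_{c_i<0}(1-H_{\ell_i})=0.$$

Expanding expresses $\prod_{c_i\ne0}H_{\ell_i}$ through shorter monomials, and hence does the same for the original monomial.

Repeating this, we partition the $t$-axis into finitely many intervals $J$. Over each, $F$ equals a linear combination $F_J$ of simple monomials. Multiplication by $\mathbf 1_J(t)$ preserves $\mathcal N_N$, so it suffices to prove $F_J\in\mathcal N_N$.

*Step 2: translating cones.* For a non-empty simple monomial, there is a unique $w=\sum_i\vartheta_ia_i$ with $a_i\cdot w=1$ for all $i$. Then $\ell_i(y)-t=\ell_i(y-tw)$. Let

$$K=\{y:\ \ell_i(y)>0\text{ if }\vartheta_i>0,\quad \ell_i(y)<0\text{ if }\vartheta_i\le0\}.$$

The function $w\cdot y$ is bounded below on $K$, and no defining hyperplane of $K$ is parallel to $w$. Moreover, $\mathbf 1_K(y-tw)$ equals the monomial up to sign, plus a combination of shorter simple monomials. By induction on length, $F_J$ is a constant plus a linear combination of such functions $\mathbf 1_K(y-tw)$.

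The Gaussian measure of $K+tw$ is real analytic in $t$. Since $IF_J$ vanishes on $J$, it vanishes on $\mathbb R$.

*Step 3: a common direction.* Modulo $\mathcal N_N$, we may apply a separate orthogonal map to each term so that its velocity is $w=\omega e_N$ with $\omega>0$. Write $y=(y',y_N)$ and group terms with the same $\omega$:

$$F_J\equiv c_0+\sum_\omega G_\omega(y',\,y_N-\omega t)\pmod{\mathcal N_N}.$$

No defining hyperplane is parallel to $e_N$. Therefore $G_\omega(y',\tau)$ belongs to $\mathcal A_{N-1}$, with $\tau$ in the role of $t$. Also $G_\omega$ vanishes for all sufficiently negative $\tau$.

*Step 4: separating the speeds.* Integration gives

$$0=c_0+\frac1{\sqrt{2\pi}}\sum_\omega e^{-\omega^2t^2/2}L_\omega(\omega t),\qquad L_\omega(s)=\int e^{-s\tau}e^{-\tau^2/2}\,IG_\omega(\tau)\,d\tau .$$

Each $L_\omega(s)$ grows at most exponentially as $s\to+\infty$, so $c_0=0$. Suppose some $IG_\omega$ is nonzero, and take the smallest such $\omega$. The identity then gives $L_\omega(s)=O(e^{-cs^2})$ for some $c>0$, contradicting Lemma 1. Thus every $IG_\omega$ vanishes.

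By induction, $G_\omega$ is a combination of differences $P-P^{O'}$ with $P\in\mathcal A_{N-1}$. Since $\omega\ne0$, the function $P(y',y_N-\omega t)$ belongs to $\mathcal A_N$. Each $O'$ extends to an orthogonal map fixing $e_N$. Hence $F_J\in\mathcal N_N$. ∎

**Proof of Corollary 1.** For $F\in\mathcal A_N$ and an affine function $\ell$, let

$$\Delta_\ell F(y)=F(y,\ell(y)+)-F(y,\ell(y)-).$$

This jump is well defined for almost every $y$. It vanishes almost everywhere for all but finitely many $\ell$. For bounded measurable $\Psi$, put

$$\Lambda(F)=\sum_\ell\mathbb E\Big[\Delta_\ell F(\xi)\,\Psi\big(\ell(\xi),\|\nabla\ell\|,\ell(0),\|\xi\|\big)\Big].$$

The functional $\Lambda$ is linear. Since $\Delta_{\ell\circ O}(F^O)=(\Delta_\ell F)\circ O$, it vanishes on $\mathcal N_N$. For $F=\mathbf 1\{t>\varphi\}$ we have $\Delta_\ell F=\mathbf 1\{\varphi=\ell\}$, so $\Lambda(F)$ is the expectation of $\Psi$ at the quadruple in the statement. Finally, Theorem 1 gives $\sum_rc_r\mathbf 1\{t>\varphi_r\}\in\mathcal N_N$. ∎

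### A.2 Shift Interventions

**Lemma 2.** *Let $\psi_1,\dots,\psi_M$ be scalar ReLU maps on $\mathbb R^N$, let $\pi_r>0$, and let $B_r\in\mathbb R^{N\times q}$. Let $\theta_1,\dots,\theta_k\in\mathbb R^q$ satisfy (2). If $\sum_r\pi_r\operatorname{Law}(\psi_r(\xi+B_r\theta_j))$ does not depend on $j$, then $\psi_r(y+B_r\theta)=\psi_r(y)$ for all $r,y,\theta$.*

*Proof.* On a cell $C$ of $\psi_r$, write $\psi_r=\ell_C$, with gradient $a_C$. Call the cell and its affine piece *unstable* if $B_r^\top a_C\ne0$, and *stable* otherwise. If all cells are stable, the conclusion follows by continuity. Suppose some cell is unstable.

Choose a smooth radial function $0\le\chi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. Put $\chi_R(y)=\chi(y/R)$ and

$$Q_R(\theta)=\sum_r\pi_r\sum_{C\text{ cell of }\psi_r}\ell_C(B_r\theta)^2\int_C\chi_R(y-B_r\theta)\,dy.$$

The intercepts of $y\mapsto\psi_r(y+B_r\theta)$ are the numbers $\ell_C(B_r\theta)$. Apply Corollary 1 to the difference of the laws in two domains. As test function, use the squared intercept times the ratio of $\chi_R$ to the Gaussian density. This shows that $Q_R(\theta_j)$ does not depend on $j$, for every $R$.

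We now let $R\to\infty$. All estimates are uniform for $\theta$ in a fixed ball containing the $\theta_j$. Put $v_C=\int_C\chi_R$, and let $v>0$ be the sum of $v_C$ over the unstable cells of all the $\psi_r$. Write $\mathbb B_R$ for the centered ball of radius $R$.

*Two geometric bounds.* Each cell $C$ contains a ball with some center $y_0$ and radius $\epsilon$. For large $R$, the contraction $y\mapsto y_0+(y-y_0)/8$ maps $C\cap\mathbb B_{3R}$ into $C\cap\mathbb B_R$. The divergence theorem for the field $y-y_0$ bounds the surface area of $C\cap\mathbb B_{3R}$ by $N/\epsilon$ times its volume. Therefore

$$\operatorname{vol}(C\cap\mathbb B_{3R})=O(v_C),\qquad \operatorname{area}(\partial C\cap\mathbb B_{3R})=O(v_C).\tag{4}$$

*Unstable cells.* Since $\|\nabla\chi_R\|=O(1/R)$, the first bound in (4) gives

$$\int_C\chi_R(y-B_r\theta)\,dy=v_C+O(v/R).$$

*Stable cells.* Fix a stable piece $\ell$ of $\psi_r$, and let $E$ be the union of the cells on which $\psi_r=\ell$. The coefficient $\ell(B_r\theta)^2$ does not depend on $\theta$. For a unit vector $e$ in the range of $B_r$, the divergence theorem gives

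$$\int_E\partial_e^2\chi_R(y-B_r\theta)\,dy=\int_{\partial E}(e\cdot\mathbf n)\,\partial_e\chi_R(y-B_r\theta)\,dS .$$

Almost every point of $\partial E$ borders a cell with a different piece $\ell'$. By continuity $\ell=\ell'$ on the common facet, so $\mathbf n$ is parallel to $\nabla\ell-\nabla\ell'$. If $\ell'$ is stable, then $e\cdot\mathbf n=0$. Only boundaries of unstable cells contribute, and (4) bounds the integral by $O(v/R)$. By Taylor's formula, the contribution of $E$ to $Q_R$ is affine in $\theta$ up to an error $O(v/R)$.

Combining the two cases,

$$Q_R(\theta)=\theta^\top P_R\,\theta+\text{(an affine function of }\theta)+O(v/R),$$

where

$$P_R=\sum_r\pi_r\sum_Cv_C\,(B_r^\top a_C)(B_r^\top a_C)^\top\succeq0 .$$

The trace of $P_R$ is at least a positive constant times $v$. By (2), there is $c>0$ such that

$$0=\sum_j\lambda_jQ_R(\theta_j)=\operatorname{tr}\Big(P_R\sum_j\lambda_j\theta_j\theta_j^\top\Big)+O(v/R)\ \ge\ cv-O(v/R).$$

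This is impossible for large $R$. ∎

**Proof of Theorem 2.** Let $T_r:\varrho\mapsto z$ solve the structural equations in regime $r$. It is a ReLU bijection, with ReLU inverse $\varrho_i=z_i-q_{r,i}(z_{\mathrm{Pa}_r(i)})$. For $i\in\hat{\mathcal S}$, apply Lemma 2 to

$$\psi_r(y)=f_i\circ g\circ T_r(m_r+\Sigma_r^{1/2}y),\qquad B_r\theta=\Sigma_r^{-1/2}[0,\theta].$$

It follows that $f_i\circ g\circ T_1$ depends only on $\varrho_{\mathcal S}$. There are no edges from $\mathcal U$ to $\mathcal S$, so $(T_1^{-1}z)_{\mathcal S}$ depends only on $z_{\mathcal S}$. Thus $f_i\circ g$ depends only on $z_{\mathcal S}$. ∎

**Proof of Proposition 1.** Let $o_j$ be the mean of $\varrho_{\mathcal U}$ in domain $j$. There is a non-constant affine function $\ell$ with $|\ell(o_j)|=1$ for all $j$. If the $o_j$ lie in a hyperplane, take $\ell=1$ on that hyperplane. Otherwise they are the vertices of a simplex, and we prescribe the values $-1,1,\dots,1$.

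The law of $|\ell(\varrho_{\mathcal U})|$ is then invariant. Let the encoder compute $\varrho$ from $x$ and add $|\ell(\varrho_{\mathcal U})|$ to one coordinate in $\mathcal S$. This last operation has a ReLU inverse, so a ReLU decoder reconstructs exactly. Independence gives Constraint 1. The modified coordinate varies with $\varrho_{\mathcal U}$ while $z_{\mathcal S}$ is fixed. ∎

**Proof of Corollary 2.** The map $a=f\circ g$ is an injective ReLU map of $\mathbb R^d$. Its affine pieces are invertible, so it is proper and has closed image. The image is open by invariance of domain. Hence $a$ is a homeomorphism of $\mathbb R^d$.

It follows that the Lipschitz map $\alpha$ is onto $\mathbb R^{|\hat{\mathcal S}|}$, which forces $|\hat{\mathcal S}|\le|\mathcal S|$. If equality holds, the affine pieces of $\alpha$ are invertible, so its fibers are finite. The set

$$\alpha^{-1}(y)\times\mathbb R^{|\mathcal U|}=a^{-1}\{\hat z:\hat z_{\hat{\mathcal S}}=y\}$$

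is connected, so each fiber is a single point. ∎

### A.3 General Gaussian Interventions

We will make a weighted sum of threshold probabilities equal in all domains by choosing the weights with Cramer's rule. To turn this sum into a distribution function, we need weights that are Gaussian integrals of functions of one sign. Lemma 3 supplies these.

A *box* is the indicator of $\prod_i(\alpha_i(t),\alpha_i'(t))$, where the endpoints are non-constant affine functions of $t$ with $0<\alpha_i(0)<\alpha_i'(0)$. A *box function* is a finite rational combination of boxes of one dimension $N$, so it belongs to $\mathcal A_N$. We consider these functions only for small $|t|$.

The *inner* and *outer radius* of a box are the infimum and supremum of $\|y\|^2$ over it at $t=0$. Write $(G\otimes G')(y,y',t)=G(y,t)G'(y',t)$, so that $I(G\otimes G')=IG\cdot IG'$. Let $\nu_G$ be the image of $G(y,0)\,dy$ under $y\mapsto\|y\|^2$, and define the transform

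$$\widehat G(\beta)=\int e^{-\beta v}\,\nu_G(dv),\qquad\beta\in\mathbb R.$$

Then $\nu_{G\otimes G'}=\nu_G*\nu_{G'}$.

Call a box function $G$ *admissible* if the following hold.

- $\widehat G(\beta)>0$ for every real $\beta$.
- $G=G^++G^0$, where $G^+$ is a positive combination of boxes. Some box of $G^+$ has smaller inner radius than every box of $G^0$, and some box of $G^+$ has larger outer radius than every box of $G^0$.

**Lemma 3.** *Given finitely many admissible functions $G_c$ of dimension $N\ge1$, there are $\eta>0$, a one-dimensional box function $P$, and rational-valued $W_c\in\mathcal A_{N+1}$ with the following properties. On $\{|t|<\eta\}$, each $W_c$ is nonnegative, is not almost everywhere zero, and satisfies $IW_c=IG_c\cdot IP$.*

*Proof.* We treat one function $G$. Each choice below can be made for finitely many functions at once. Choose $0<v_0<v_1$ so that all radii of boxes of $G^0$ lie in $(v_0,v_1)$, while $\nu_{G^+}$ charges both $(0,v_0)$ and $(v_1,\infty)$. Take $B$ so large that

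$$\int_{v>v_1}e^{2Bv}\,d\nu_{G^+}>e^{2Bv_1}\|\nu_{G^0}\|,\qquad \int_{v<v_0}e^{-2Bv}\,d\nu_{G^+}>e^{-2Bv_0}\|\nu_{G^0}\|,\tag{5}$$

where $\|\cdot\|$ is total variation.

*A multiplier.* Put $h(w)=e^{-w^2/L}\mathbf 1\{|w|\le BL\}$. Then

$$e^{w^2/L}(\nu_G*h)(w)=\int e^{2wv/L-v^2/L}\,\mathbf 1\{|w-v|\le BL\}\,\nu_G(dv).$$

We claim that, for large $L$, this is positive for all $w\in[v_0-BL,\,v_1+BL]$. Let $[0,C]$ contain the radii of all boxes of $G$. There are three cases, and all errors are uniform as $L\to\infty$.

- If the indicator equals one on $[0,C]$, the integral is $\widehat G(-2w/L)+o(1)$. It is positive because $w/L$ is bounded.
- If $w>BL$, the integral is $\int_{v\ge w-BL}e^{2Bv}d\nu_G+o(1)$. It is positive by (5), since $w-BL\le v_1$.
- If $w<C-BL$, the integral is $\int_{v\le w+BL}e^{-2Bv}d\nu_G+o(1)$. It is positive by (5), since $w+BL\ge v_0$.

Fix such an $L$, and translate $h$ so that its support is $[A,A']$ with $A>0$. Choose a nonnegative rational step function $P_0$, supported on $[\sqrt A,\sqrt{A'}]$, such that $P_0(\sqrt v)/(2\sqrt v)$ is uniformly close to $h(v)$. Put $P(y,t)=P_0(y-t)$. If the approximation is close enough, $\nu_{G\otimes P}$ has a continuous density that is positive on $[A+v_0,A'+v_1]$.

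*Averaging.* The average of $(G\otimes P)(\cdot,t)$ over the sphere $\|y\|^2=v>0$ is continuous in $(v,t)$. This holds because hyperplanes meet spheres in null sets in dimension $N+1\ge2$. At $t=0$, the average is a positive multiple of the density above. Hence, for small $\eta$, it is at least some $\delta>0$ whenever $|t|<\eta$ and $v\in[A+v_0,A'+v_1]$. After shrinking $\eta$, this shell also contains the support of $(G^0\otimes P)(\cdot,t)$ for $|t|<\eta$.

Consider the functions $O\mapsto(G\otimes P)(Oy,t)$, indexed by $(y,t)$. They are fixed linear combinations of indicators of intersections of boundedly many half-spaces. Such intersections form a class of finite VC dimension, so empirical averages over independent Haar matrices converge uniformly to their expectations (Vapnik and Chervonenkis, 1971).

Some finite average $W$ of functions $(G\otimes P)^O$ is therefore uniformly within $\delta/2$ of the spherical average. For $|t|<\eta$, it is positive on the shell. Off the shell it is an average of rotations of $G^+\otimes P\ge0$. Finally, $IW=IG\cdot IP$. ∎

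**Lemma 4.** *Let $N(\mu_j,\sigma_j^2)$, $j=0,\dots,N$, be distinct nondegenerate laws, no three of equal variance. There are $m$ and a scalar ReLU map $\varphi(u,s)$ on $\mathbb R\times\mathbb R^m$ that depends on $u$ and has the following property. If $u\sim N(\mu_j,\sigma_j^2)$ and $s\sim N(0,I_m)$ are independent, the law of $\varphi(u,s)$ does not depend on $j$.*

*Proof.* The case $N=0$ is trivial, so let $N\ge1$.

*Step 1: thresholds.* For $p\in\mathbb R$ and $\kappa>0$, put

$$\alpha_j(p,\kappa)=\frac{p-\mu_j}{\sqrt{\kappa+\sigma_j^2}}.$$

If $\zeta$ is an independent standard Gaussian, then $\mathbb P(u+\sqrt\kappa\,\zeta<p)=\Phi(\alpha_j)$ under the $j$th law. After relabeling the laws, there is a non-empty bounded open set $\Omega$ of pairs $(p,\kappa)$ on which $0<\alpha_0<\dots<\alpha_N$.

We claim that for every real $\beta$ the vectors

$$\Big(\int_{\alpha_{j-1}}^{\alpha_j}e^{-\beta y^2}dy\Big)_{j=1}^N,\qquad(p,\kappa)\in\Omega,\tag{6}$$

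span $\mathbb R^N$. Otherwise $\sum_{j=0}^Nc_j\int_0^{\alpha_j}e^{-\beta y^2}dy=0$ on $\Omega$ for some $c\ne0$. By analyticity this holds for all $p$ and all $\kappa>0$.

If $\beta\ne0$, differentiate in $p$. We obtain a nontrivial relation among exponentials of quadratics whose pairwise differences are non-constant. This is impossible, as one sees by letting $p\to\infty$.

If $\beta=0$, the relation is $\sum_jc_j(p-\mu_j)(\kappa+\sigma_j^2)^{-1/2}=0$. The functions $(\kappa+\sigma^2)^{-1/2}$ with distinct $\sigma^2$ are linearly independent. Thus $\sum c_j=\sum c_j\mu_j=0$ within each group of laws of equal variance. Each group has at most two members, with distinct means, so $c=0$. This proves the claim.

*Step 2: determinants.* Draw $(p_i,\kappa_i)$, $i=1,2,\dots$, independently and uniformly from $\Omega$. A *column* is a pair $c=(i,\varepsilon)$ with $\varepsilon=\pm1$. Write $\varepsilon_c,p_c,\kappa_c$ for its parameters. Put

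$$\alpha_{jc}(t)=\alpha_j(p_c+\varepsilon_ct,\kappa_c),\qquad A_{jc}(y,t)=\mathbf 1\{\alpha_{j-1,c}(t)<y<\alpha_{jc}(t)\}\quad(j\ge1).$$

The columns $(i,+)$ and $(i,-)$ give the same boxes at $t=0$. For a tuple $\omega$ of $N$ columns, define

$$D_\omega(y,t)=\det\big(A_{jc}(y_j,t)\big)_{j\in[N],\,c\in\omega}.$$

This is a signed sum of $N!$ boxes, and $ID_\omega=\det(IA_{jc})$. Likewise, $\widehat D_\omega(\beta)$ is the determinant of the corresponding vectors (6).

Suppose the indices $i$ in $\omega$ are distinct. Almost surely the $N!$ boxes have distinct inner radii and distinct outer radii. Indeed, two different permutations place some index in different rows. The difference of their radii is then an analytic function that depends on that index through a non-constant function $\alpha_j^2-\alpha_{j'}^2$. Consequently the innermost box dominates $\widehat D_\omega(\beta)$ as $\beta\to+\infty$, and the outermost box dominates it as $\beta\to-\infty$.

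In particular, the analytic function $\widehat D_\omega$ has finitely many real zeros. The sampled sequence is almost surely dense in $\Omega$, so by Step 1 some other determinant is nonzero at each of them. We can therefore keep a finite set of at least $N+1$ indices for which

$$\sum_\omega\widehat D_\omega(\beta)^2>0\qquad\text{for all }\beta\in\mathbb R.\tag{7}$$

Here and below, sums over $\omega$ run over tuples of $N$ distinct retained columns with $\varepsilon=+1$.

*Step 3: balanced vectors.* Call a vector $(G_c)$ of box functions *balanced* if

$$\sum_cIA_{jc}(t)\,IG_c(t)=0\qquad\text{for all }j\in[N]\text{ and small }|t|.$$

Sums of balanced vectors are balanced, and so are their tensor products with a common box function. Let $\mathbf e_c$ denote the coordinate vectors. Expanding a determinant with a repeated row shows that

$$\operatorname{Cr}(c_0,\dots,c_N)=\sum_{l=0}^N(-1)^lD_{(c_0,\dots,c_{l-1},c_{l+1},\dots,c_N)}\,\mathbf e_{c_l}$$

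is balanced, even if columns repeat. We build three balanced vectors. The first is

$$X=\sum_i\sum_\omega D_\omega\otimes\big[\operatorname{Cr}((i,+),\omega)-\operatorname{Cr}((i,-),\omega)\big].$$

At $t=0$ the terms with $l\ge1$ cancel. Hence $\varepsilon_c\widehat X_c=\sum_\omega\widehat D_\omega^2$, which is positive by (7).

For the second, fix a column $c$ and choose $N+1$ distinct indices, including the index of $c$. Each entry of their Cramer vector has a unique innermost box. Its sign does not depend on the values of $\varepsilon$ chosen for these indices. Multiply the vector by $-1$ if necessary so that the sign at the index of $c$ is $\varepsilon_c$. Then choose $\varepsilon$ at each index to equal the sign there. Sum the resulting vectors over $c$, and call the sum $Y$. In every entry $\varepsilon_cY_c$, all boxes of least inner radius have positive coefficients.

The third vector $Z$ is built in the same way from outermost boxes.

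*Step 4: admissibility.* Let $Q_a^l$ be the box $(a+t,a+1+t)^l$, and put

$$G=X\otimes Q_R^1+\delta\,\big(Y\otimes Q_1^{N+1}+Z\otimes Q_{2R}^{N+1}\big).$$

This is a balanced vector of dimension $2N+1$. For some constant $C$, the radii of its three parts lie in $[R^2,(R+1)^2+C]$, $[0,C]$ and $[4R^2,\infty)$, respectively. Fix $R$ so large that these ranges are disjoint. The extreme boxes of $Y$ and $Z$ then give the second admissibility condition for every $\varepsilon_cG_c$.

For the first condition, let $x(\beta),y(\beta),z(\beta)$ be the transforms of the three parts of $\varepsilon_cG_c$, without the factor $\delta$. We have $x>0$. One box dominates $\widehat D_\omega$ for large $|\beta|$. So, for such $\beta$, the value $x(\beta)$ is at least a positive constant times

$$\min\big\{e^{-\beta R^2},\ e^{-\beta((R+1)^2+C)}\big\}.$$

It follows that $y/x\to0$ as $\beta\to-\infty$, while $y>0$ for large positive $\beta$. Similarly $z/x\to0$ as $\beta\to+\infty$, while $z>0$ for large negative $\beta$. Both ratios are therefore bounded below on $\mathbb R$. For small rational $\delta>0$, every $\varepsilon_cG_c$ is admissible.

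Apply Lemma 3 to the functions $\varepsilon_cG_c$ and clear denominators. We obtain integer-valued $W_c$ that are nonnegative and not almost everywhere zero on $\{|t|<\eta\}$. Since $IA_{jc}=\Phi(\alpha_{jc})-\Phi(\alpha_{j-1,c})$, balance implies that

$$\sum_c\varepsilon_c\,\Phi(\alpha_{jc}(t))\,IW_c(t)\quad\text{does not depend on }j,\qquad|t|<\eta.\tag{8}$$

*Step 5: finitely many networks.* Let $\zeta$ and $\xi$ be standard Gaussian, of dimensions $1$ and $2N+2$, independent of each other and of $u$. Put $w=(u,\zeta,\xi)$ and

$$F(w,t)=\sum_c\varepsilon_c\,\mathbf 1\{u+\sqrt{\kappa_c}\,\zeta<p_c+\varepsilon_ct\}\,W_c(\xi,t).$$

By (8), $\mathbb E F(w,t)$ does not depend on $j$ for $|t|<\eta$. For almost every $w$, the step function $t\mapsto F(w,t)$ has two kinds of jumps in $(-\eta,\eta)$.

- At $t=\varepsilon_c(u+\sqrt{\kappa_c}\,\zeta-p_c)$, the jump is $W_c\ge0$.
- All other jumps are uniformly bounded and occur at $t=\ell(\xi)$, for finitely many affine functions $\ell$.

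Add a large integer multiple of $\sum_\ell\mathbf 1\{t>\ell(\xi)\}$ to $F$, and then add an integer constant. The result $\widetilde F$ takes values in $\{0,\dots,L\}$ for some $L\ge2$. It is nondecreasing in $t\in(-\eta,\eta)$ for almost every $w$, and its expectation still does not depend on $j$.

For such $w$ and $l\in[L]$, define

$$\varphi_l(w)=\inf\big(\{t\in(-\eta,\eta):\widetilde F(w,t)\ge l\}\cup\{\eta\}\big).$$

Each $\varphi_l$ extends continuously to all $w$. To see this, suppose it has two limit values at a point $w_0$. Choose $t$ strictly between them so that $(w_0,t)$ lies on none of the defining hyperplanes of $\widetilde F$. This is possible because each hyperplane is the graph of a function of $w$. Then $\widetilde F$ is constant near $(w_0,t)$, a contradiction.

At every point, $\varphi_l$ equals one of finitely many affine functions, so it is a ReLU map. On $\{|t|<\eta\}$ we have $\sum_l\mathbf 1\{t>\varphi_l\}=\widetilde F$ almost everywhere. Since $|\varphi_l|\le\eta$, it follows that $\sum_l\operatorname{Law}(\varphi_l(w))$ does not depend on $j$. Jumps of the first kind are nonzero on a set of positive measure, so some $\varphi_l$ depends on $u$.

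*Step 6: one network.* Take further independent standard Gaussians $\zeta_1,\dots,\zeta_L$, and put

$$\varphi=\sum_{l=1}^L\min\Big\{\varphi_l(w)+\eta,\ \big(\zeta_l-\max_{l'\ne l}\zeta_{l'}\big)_+\Big\}.$$

This is a ReLU map, and it depends on $u$. Only the term with the largest $\zeta_l$ can be nonzero. By symmetry, its index is uniform on $[L]$ and independent of the gap between the two largest values. The law of $\varphi$ is therefore determined by $\sum_l\operatorname{Law}(\varphi_l(w))$, and so it does not depend on $j$. ∎

**Proof of Theorem 3.** For part 1, fix $i\in\mathcal U$. The three laws of equal variance occur in three domains that differ only in the mean of $\varrho_i$. Three distinct real numbers satisfy (2). Lemma 2, applied to these domains, shows that $\hat z_{\hat{\mathcal S}}$ does not depend on $\varrho_i$. This holds for every $i\in\mathcal U$, and we conclude as in the proof of Theorem 2.

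For part 2, apply Lemma 4 to $\mathcal L_i$ and put $m_0=m+1$. Let the encoder compute $\varrho$ from $x$. Let $s$ consist of $m$ standardized coordinates of $\varrho_{\mathcal S}$, and add $\varphi(\varrho_i,s)$ to a different coordinate of $\varrho_{\mathcal S}$. This operation has a ReLU inverse, so exact reconstruction is possible. By Lemma 4 and independence, every coordinate in $\mathcal S$ has an invariant marginal. The modified coordinate varies with $\varrho_i$ while $z_{\mathcal S}$ is fixed. ∎
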